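\documentclass[12pt]{article}
\usepackage{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{Def}{Definition}
\numberwithin{equation}{section}
\newcommand{\wE}{\widetilde{E}}
\newcommand{\wD}{\widetilde{D}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{A short derivation of the Gibbs sampler for Generalized Bartlett graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Khare, Rajaratnam and Saha showed that a generalized $G$-Wishart distribution on a Generalized Bartlett graph has normal, Gamma or Generalized Inverse Gaussian full conditionals, in coordinates derived from the factorization $\Omega=LDL^T$. Their proof expands the entries of $L$ into monomials and controls the exponents. We give a short proof that needs no expansion. It rests on one observation: when $D$ or one row of $L$ is varied, the zero constraints on $\Omega$ form a triangular linear system for the matrix $LD$, with constant coefficients. The same argument gives a stronger conclusion, namely that the independent entries in an entire row of $L$ are conditionally multivariate normal. We also prove directly that the theorem fails for every ordering that is not Generalized Bartlett.
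\end{abstract}

\section{Introduction}

A Gaussian graphical model describes observations from $N_p({\bf 0},\Omega^{-1})$, where the precision matrix $\Omega$ vanishes at the missing edges of a graph $G$. Its standard conjugate prior is the $G$-Wishart distribution \citep{dl,roverato}, which is easy to simulate when $G$ is decomposable. For other graphs, the available methods include accept-reject sampling \citep{wc}, Metropolis-Hastings algorithms \citep{mme} and column-wise updates of $\Omega$ \citep{bhadra}. See \citet{gt} for a recent account of the remaining difficulties.

\citet{krs}, henceforth KRS, introduced a generalized $G$-Wishart distribution with one shape parameter for each vertex. They also introduced the Generalized Bartlett graphs, a class containing all decomposable graphs and all cycles. Write $\Omega=LDL^T$ for the modified Cholesky decomposition, and take as coordinates the entries of $L$ at the edges of $G$, together with $D_1$ and the ratios $D_k/D_{k-1}$. The main result of KRS (their Theorem 3) says that, under a Generalized Bartlett ordering, each coordinate has a normal, Gamma or Generalized Inverse Gaussian (GIG) full conditional. This yields a Gibbs sampler with standard updates. Our numbering of their results, and our comparisons, refer to the arXiv version. We know of no other proof of the theorem.

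The difficulty lies in the entries of $L$ at the missing edges, which are nonlinear functions of the coordinates. KRS expand these entries into monomials, with negative powers allowed (their Lemma 4), and formulate two conditions on the exponents, Property-A and Property-B. They transfer the exponent bounds to the products $L_{ik}L_{jk}D_k$ (Lemma 5), exclude cancellation between monomials (Lemma 6), and determine exactly which entries of $L$ vanish identically. Each of the two properties is verified by examining a first entry that violates it (Lemma 7).

In this paper we replace these steps by one lemma about the matrix $M=LD$. The zero constraints on $\Omega$ are built from the products
\[
L_{ik}L_{jk}D_k=L_{ik}M_{jk}=L_{jk}M_{ik}.
\]
When we vary $D$, or one row of $L$, the Generalized Bartlett condition keeps one of $L_{ik}$ and $L_{jk}$ constant. The constraints are then linear in $M$, so $M$ is an affine function of whatever is being varied. Both kinds of conditional can now be read off from the density. The remark that one of the two factors must be an independent entry or zero is taken from the proof of Lemma 7 of KRS. Our contribution is the passage to $M$, which removes the monomials and treats both kinds of coordinate together. It also gives joint normality of whole rows at no extra cost. Apart from the existence and uniqueness of the Cholesky decomposition, we prove all the matrix and graph facts that we use.

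Section \ref{prelim} collects notation. Sections \ref{wishart} and \ref{gb} recall the distributions and the graphs of KRS. Section \ref{gibbs} contains the lemma, the theorem and its converse, and Section \ref{cycle} illustrates them on the cycle.

\section{Preliminaries}\label{prelim}

The material in this section is standard; see \citet{rtl} for vertex elimination, and \citet{roverato} and \citet{akm} for Cholesky coordinates.

\subsection{Graph theoretic preliminaries}

Let $G=(V,E)$ be an undirected graph with an ordering $\sigma$. We label the vertices by $\sigma$, so that $V=\{1,\ldots,p\}$. For $k=1,\ldots,p-2$ in turn, join every two current neighbors of $k$ that are larger than $k$. Let $\wE$ be the final edge set, which KRS denote by $D^\sigma(E)$. The members of $\wE\setminus E$ are called \emph{fill edges}. No edge at $k$ is created during or after step $k$. Hence, for $i>j$ with $(i,j)\notin E$,
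\begin{equation}\label{fill}
(i,j)\in\wE\quad\Longleftrightarrow\quad (i,k),(j,k)\in\wE\ \text{ for some }k<j.
\end{equation}

\subsection{Matrix theoretic preliminaries}

Let $\mathbb{P}_G$ be the set of positive definite matrices $\Omega$ with $\Omega_{ij}=0$ whenever $i\ne j$ and $(i,j)\notin E$. Every positive definite matrix has a unique factorization $\Omega=LDL^T$, with $L$ unit lower triangular and $D=\mathrm{diag}(D_1,\ldots,D_p)$ positive. Entrywise,
\begin{equation}\label{chol}
\Omega_{ij}=L_{ij}D_j+\sum_{k<j}L_{ik}L_{jk}D_k\qquad(i\ge j).
\end{equation}
Thus $\Omega\in\mathbb{P}_G$ if and only if
\begin{equation}\label{rec}
L_{ij}D_j=-\sum_{k<j}L_{ik}L_{jk}D_k\qquad\text{for all }i>j\text{ with }(i,j)\notin E.
\end{equation}
Call $L_I=(L_{ij}:i>j,\ (i,j)\in E)$ the \emph{independent entries} of $L$. For any real $L_I$ and positive $D$, equation \eqref{rec} determines the other entries one column at a time. So $(L_I,D)$ is a system of coordinates on $\mathbb{P}_G$. Induction on $j$ in \eqref{rec} gives two facts for $i>j$.
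\begin{itemize}
\item[(F1)] If $(i,j)\notin\wE$, then $L_{ij}=0$. Indeed, by \eqref{fill}, each term of the sum has a zero factor.
\item[(F2)] $L_{ij}$ depends only on $D_1,\ldots,D_j$ and on the independent entries in rows $1,\ldots,j$ and row $i$. Indeed, this holds for each factor in the sum.
\end{itemize}

\section{Generalized $G$-Wishart distributions}\label{wishart}

Let $U$ be positive definite, with least eigenvalue $\lambda$, and let $\delta_1,\ldots,\delta_p>0$. The \emph{generalized $G$-Wishart distribution} with parameters $(U,\boldsymbol{\delta})$ has density on $\mathbb{P}_G$ proportional to $e^{-Q/2}\prod_kD_k^{\delta_k/2}$, where
\begin{equation}\label{bound}
Q=\tr(\Omega U)=\sum_kD_k\,L_{\cdot k}^TUL_{\cdot k}\ \ge\ \lambda\sum_{i,k}D_kL_{ik}^2
\end{equation}
and $L_{\cdot k}$ is the $k$-th column of $L$. Given $n$ observations with sample covariance matrix $S$, the posterior has the same form, with parameters $U+nS$ and $\delta_k+n$. All our statements therefore cover both the prior and the posterior.

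Let $\nu_k$ be the number of independent entries in column $k$. List the variables by columns, with the diagonal first in each column. Then \eqref{chol} shows that $(L_I,D)\mapsto\Omega$ has a triangular Jacobian matrix with determinant $\prod_kD_k^{\nu_k}$. The density of $(L_I,D)$ is thus proportional to
\begin{equation}\label{dens0}
e^{-Q/2}\prod_kD_k^{\nu_k+\delta_k/2}.
\end{equation}
This function is integrable. To see this, keep only the diagonal and independent entries in the bound \eqref{bound} and integrate out $L_I$, which leaves a multiple of $\prod_kD_k^{(\nu_k+\delta_k)/2}e^{-\lambda D_k/2}$.

\section{Generalized Bartlett graphs}\label{gb}

\begin{Def}[KRS]
The ordering $\sigma$ is a \textbf{Generalized Bartlett ordering} if no three fill edges form a triangle. A graph with such an ordering is a \textbf{Generalized Bartlett graph}.
\end{Def}

\noindent
For such an ordering,
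\begin{equation}\label{notboth}
\text{if $k<j<i$ and $(i,j)\notin E$, then $(i,k)$ and $(j,k)$ are not both fill edges,}
\end{equation}
since otherwise \eqref{fill} would make $(i,j)$ the third side of a triangle of fill edges.

\section{The full conditionals of generalized $G$-Wisharts}\label{gibbs}

\subsection{A linear system for the Cholesky parameter}

\begin{lem}\label{affine}
Let $\sigma$ be a Generalized Bartlett ordering. Let $\theta$ be either $(D_1,\ldots,D_p)$ or the vector of independent entries in one row of $L$, and fix the other coordinates in $(L_I,D)$. Then $M=LD$ is an affine function of $\theta$.
\end{lem}

\begin{proof}
The entries $M_{ij}=L_{ij}D_j$ with $i\le j$ or $(i,j)\in E$ are plainly affine in $\theta$. Let $i>j$ with $(i,j)\notin E$, and let $k<j$.

At least one of $L_{ik}$ and $L_{jk}$ is constant in $\theta$. Indeed, by \eqref{notboth} and (F1), one of them is identically zero or an independent entry. It is therefore constant unless it is a component of $\theta$. In that case $\theta$ lies in a row $r\in\{i,j\}$, and since $r>k$, the other one is constant by (F2).

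Consequently $L_{ik}L_{jk}D_k=L_{ik}M_{jk}=L_{jk}M_{ik}$ is a constant multiple of an entry in column $k$ of $M$. So \eqref{rec} expresses $M_{ij}$ as a linear combination, with constant coefficients, of entries in earlier columns of $M$. Induction on $j$ completes the proof.
\end{proof}

\subsection{The Gibbs sampler}

Following KRS, put $\wD_1=D_1$ and $\wD_k=D_k/D_{k-1}$ for $k\ge2$. Then $D_k=\wD_1\cdots\wD_k$, and the map $\wD\mapsto D$ has Jacobian $\prod_m\wD_m^{p-m}$. By \eqref{bound} and \eqref{dens0}, the density of $(L_I,\wD)$ is proportional to
\begin{equation}\label{dens}
e^{-Q/2}\prod_m\wD_m^{\alpha_m},\qquad Q=\sum_k\frac{M_{\cdot k}^TUM_{\cdot k}}{D_k},
\end{equation}
where $\alpha_m=p-m+\sum_{k\ge m}(\nu_k+\delta_k/2)>0$. The following result is Theorem 3 of KRS, with single entries strengthened to rows in part (a).

\begin{thm}\label{main}
Let $\sigma$ be a Generalized Bartlett ordering of $G$, and let $\Omega=LDL^T$ have the generalized $G$-Wishart distribution with $U$ positive definite and $\delta_1,\ldots,\delta_p>0$. Conditionally on all the other coordinates in $(L_I,\wD)$:
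\begin{itemize}
\item[(a)] the independent entries in any one row of $L$ are multivariate normal, and each single independent entry is univariate normal;
\item[(b)] each $\wD_m$ is GIG or Gamma, and $\wD_1$ is Gamma.
\end{itemize}
\end{thm}

\begin{proof}
(a) Let $\theta$ be the vector of independent entries in the row. By Lemma \ref{affine} and \eqref{dens}, $Q$ is a polynomial of degree at most two in $\theta$. Its quadratic part is positive definite, because $Q\ge\lambda(\min_kD_k)\|\theta\|^2$ by \eqref{bound}. So the conditional density, which is proportional to $e^{-Q/2}$, is a nondegenerate normal density. Conditioning further on all but one component of $\theta$ gives a univariate normal.

(b) Let $t=\wD_m$. For $k<m$, neither $D_k$ nor, by (F2), $M_{\cdot k}$ depends on $t$. For $k\ge m$ we have $D_k=td_k$ with a constant $d_k>0$. Thus $D$ is affine in $t$, and Lemma \ref{affine} gives $M_{\cdot k}=tu_k+v_k$ with constant vectors $u_k,v_k$. Substituting in \eqref{dens},
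\[
Q=at+\frac bt+\text{constant},\qquad a=\sum_{k\ge m}\frac{u_k^TUu_k}{d_k},\qquad b=\sum_{k\ge m}\frac{v_k^TUv_k}{d_k}\ge0.
\]
Here $a>0$, since $M_{mm}=td_m$ forces $u_m\ne0$. The conditional density is proportional to
\[
t^{\alpha_m}\exp\Big\{-\frac12\Big(at+\frac bt\Big)\Big\},\qquad t>0,
\]
which is GIG if $b>0$ and Gamma if $b=0$. If $m=1$, then $t$ cancels from \eqref{rec}, so $L$ is constant, every $v_k$ is zero, and $b=0$.
\end{proof}

\noindent
By part (a), a sweep of the Gibbs sampler can be carried out in at most $2p-1$ blocks, whatever the number of edges.

\subsection{Maximality of Generalized Bartlett orderings}

Theorem 4 of KRS states that Property-A and Property-B together force the ordering to be Generalized Bartlett. Its proof uses their lemma on cancellation. That lemma can be avoided here too, by choosing the sign pattern familiar from the triangular factors of $M$-matrices \citep{fp}. This gives a converse for the conditional distributions themselves.

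\begin{thm}\label{converse}
Suppose that $\sigma$ is not a Generalized Bartlett ordering, and let $m<j<i$ be the vertices of a triangle of fill edges. For every $(U,\boldsymbol{\delta})$, the full conditional of $\wD_m$ is neither GIG nor Gamma on the event that all entries of $L_I$ are negative. This event has positive probability.
\end{thm}

\begin{proof}
The event has positive probability because the density \eqref{dens} is positive. On this event, \eqref{fill}, \eqref{rec} and (F1) show, by induction on the column, that the entries of $L$ below the diagonal are negative on $\wE$ and zero elsewhere. So all terms of the sums in \eqref{rec} are nonnegative.

Let $t=\wD_m$ vary, with the other coordinates fixed. Both $D_m$ and $D_j$ are proportional to $t$, while $M_{im}$ and $M_{jm}$ are negative constants by \eqref{rec} and (F2). Keeping only the term $k=m$ in \eqref{rec}, and then using \eqref{bound}, we obtain
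\[
|L_{ij}|\ge\frac{M_{im}M_{jm}}{D_mD_j}=\frac{c_1}{t^2},\qquad Q\ge\lambda D_jL_{ij}^2\ge\frac{c_2}{t^3},
\]
with constants $c_1,c_2>0$. The conditional density $f$ is continuous, and these bounds give $-t\log f(t)\to\infty$ as $t\downarrow0$. For a GIG or Gamma density this limit is finite.
\end{proof}

\noindent
The bound on $|L_{ij}|$ also shows that $L_{ij}$ is not affine in $1/\wD_m$. This is a failure of Property-B, so Theorem 4 of KRS follows as well.

\section{An illustration: the $p$-cycle}\label{cycle}

Let $G$ be the cycle $1,2,\ldots,p,1$ with $p\ge4$. The fill edges are $(p,j)$ for $2\le j\le p-2$. They all meet the vertex $p$, so they contain no triangle. The system \eqref{rec} reduces to $M_{pj}=-L_{j,j-1}M_{p,j-1}$, with solution
\[
M_{pj}=(-1)^{j-1}D_1L_{p1}L_{21}L_{32}\cdots L_{j,j-1}\qquad(2\le j\le p-2),
\]
in agreement with Section 6.1 of KRS. As Lemma \ref{affine} predicts, this is affine in $D$ and in each row of independent entries.

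In particular, \eqref{bound} gives $Q\ge\lambda M_{p2}^2/D_2=\lambda D_1^2L_{p1}^2L_{21}^2/D_2$. Hence $Q$ is not quadratic in the pair $(L_{21},L_{p1})$, and rows cannot be replaced by columns in Theorem \ref{main}(a).

\end{document}
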